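# A Short Convergence Proof for the Compressed Distributed Approximate Newton Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh, Maity, Mazumdar and Ramchandran (2020) combined the distributed Newton-type algorithm DINGO with δ-approximate compressors. Their main result, stated as five theorems, is that each iteration contracts the gradient norm. We give one short, self-contained argument for all five, using the mean value theorem, the Cauchy–Schwarz inequality and the Pythagorean theorem. For one round compression we obtain the same contraction factor for all the original step sizes, and for larger ones in two of the three cases. For two round compression, the printed step-size condition contains two apparent misprints that make the statements false. We give counterexamples, and prove the original contraction factor under the corrected condition.**

## I. Introduction

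When a learning problem is spread over many worker machines, the messages they send to the central machine can cost more than the local computation. Second order methods reduce the number of messages, and compression makes each one shorter. Ghosh, Maity, Mazumdar and Ramchandran [1] combined the two by compressing the messages of DINGO [2]. They analyzed two settings:

1) *One round compression:* gradients are sent exactly, and the vectors built from local Hessians are compressed.
2) *Two round compression:* the gradients are compressed as well.

In either setting the update direction comes from one of three cases. Theorems 1–5 of [1] state that the gradient norm contracts, with a separate statement and step size for each case. They are accompanied by a descent lemma, a spectral lemma, and the solution of a constrained least-squares problem.

In this paper, we derive all five from one observation. In every case, the algorithm certifies a negative inner product between a vector close to its direction and a vector close to the gradient of $\frac12\|\nabla f\|^2$. It remains only to add up the two errors and bound the length of the direction.

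*Summary of Contributions:* The whole proof consists of Lemma 1 and two substitutions into it, Theorems 1 and 2. It invokes no result of [1] or [2]. There are two simplifications.

- The descent and step-size computation is done once, for all cases and both settings.
- In Case 3, the most involved case, we neither solve a constrained problem nor estimate its Lagrange multiplier. Once a pseudo-inverse is factored out, the multiplier merely resets one component of a vector. A single identity then gives both descent and length, with a better constant.

Theorem 1 contains Theorems 1–3 of [1]. Theorem 2 gives Theorems 4 and 5 of [1] with a corrected step size, and Section V shows that a correction is unavoidable.

### A. Related Work

*Distributed Second Order Optimization:* The smoothness assumption below, and the descent inequality for $\|\nabla f\|^2$ that we reprove inside Lemma 1, come from Newton-MR [3] and DINGO [2]. For Case 1 alone, our argument is their standard computation with an error term added. DINGO analyzes its three cases separately. For the analogous Case 3 direction of DINO [4], the proof bounds the least-squares term and the multiplier term one at a time. The matrix facts in (3) are already used in [2], [4]. Other compressed Newton-type algorithms are studied in [5], [6].

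The proofs of [1] are deferred to a longer version that was not available to us. Our comparison is therefore with the statements and auxiliary results of [1], and with the analyses in [2], [4]. We know of no other proof of the theorems of [1].

*Gradient Compression:* The compressor class is that of [7]. Treating an inexact gradient as a relative error is classical [8]. Beznosikov et al. [9] showed that averaging top-1 compressed gradients of quadratics can make gradient descent diverge. Our Example 2 adapts their idea.

## II. Background and Problem Statement

There are $m$ workers, and worker $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$. Writing $\operatorname{avg}$ for $\frac1m\sum_{i=1}^m$, the objective is

$$f=\operatorname{avg} f_i. \tag{1}$$

**Definition 1** (δ-approximate compressor). *Let $\delta\in[0,1]$ and $\epsilon=\sqrt{1-\delta}$. A map $Q:\mathbb R^d\to\mathbb R^d$ is a δ-approximate compressor if, for every input $x$ to which it is applied,*

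$$\|Q(x)-x\|\le\epsilon\|x\|. \tag{2}$$

The contraction bounds of [1] carry no expectation. Accordingly, if $Q$ is randomized, (2) is required of the outputs actually drawn.

*Notation:* Norms are Euclidean or spectral, and $\dagger$ is the Moore–Penrose inverse. We fix one iteration, from $w$ to $w_+$. The gradients and Hessians of $f_i$ and $f$ at $w$ are $g_i,H_i$ and $g,H$, and $g_+=\nabla f(w_+)$. The parameters are $\theta,\phi>0$ and $\rho\in[0,1]$. Put

$$\tilde H_i=\begin{bmatrix}H_i\\ \phi I\end{bmatrix},\qquad B_i=\tilde H_i^\dagger=(\tilde H_i^T\tilde H_i)^{-1}\tilde H_i^T .$$

Then

$$B_iB_i^T=(\tilde H_i^T\tilde H_i)^{-1}=(H_i^TH_i+\phi^2I)^{-1},\quad\text{so}\quad \|B_i\|\le 1/\phi. \tag{3}$$

In this notation, the method of [1] reads as follows.

---

**Algorithm 1** (one iteration of the method of [1])

1. Form a gradient estimate $\hat g$ and a scale $S\ge0$.
   - One round compression: $\hat g=g$ and $S=\|g\|$.
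   - Two round compression: $\hat g=\operatorname{avg}Q(g_i)$ and $S^2=\operatorname{avg}\|Q(g_i)\|^2$.

2. Stop if $\|\hat g\|$ is below a positive tolerance. Otherwise set $\tilde g=(\hat g,0)\in\mathbb R^{2d}$ and $h=\operatorname{avg}Q(H_i\hat g)$.

3. Choose local directions $u_i$ and the update direction $p$.
   - *Case 1:* Take $u_i=-H_i^\dagger\hat g$ and $p=-\operatorname{avg}Q(-u_i)$, provided that $\langle p,h\rangle\le-\theta S^2$.
   - *Case 2:* Failing that, apply the same rule and test to $u_i=-B_i\tilde g$.
   - *Case 3:* Failing both, use the one round values of $\hat g,S,\tilde g,h$, and take $p=\operatorname{avg}Q(u_i)$, where
   $$u_i=-B_i\tilde g-\lambda_iB_iB_i^Th,\qquad \lambda_i=\frac{\theta S^2-\langle h,B_i\tilde g\rangle}{\langle h,B_iB_i^Th\rangle}.$$

4. Set $w_+=w+\alpha p$.

---

We use the following hypotheses, which are Assumptions 1–4 and 6 of [1]. All constants are positive.

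**Assumption 1.** *Each $f_i$ is twice differentiable.*

**Assumption 2.** *$\|\nabla^2f(x)\nabla f(x)-Hg\|\le L\|x-w\|$ for all $x$ on the segment $[w,w_+]$.*

**Assumption 3** (Case 1 only). *$\|H_i^\dagger\|\le\gamma_i$ for all $i$.*

**Assumption 4.** *$\|H_i\|\le\tau_i$ for all $i$.*

**Assumption 5** (Case 3 only). *$\|B_i^Th\|\ge\eta_i\|g\|$ for all $i$.*

In [1], Assumption 2 is written for the segment $[w,w+p]$. This contains ours when $\alpha\le1$, the range used by DINGO. For $\alpha>1$ the assumption must be read on the step actually taken, since otherwise a bump added to $f$ near $w_+$ could change $g_+$ arbitrarily.

Let $\gamma=\operatorname{avg}\gamma_i$ and $\tau=\operatorname{avg}\tau_i$, so that $\|H\|\le\tau$. Averaging (2) over the workers gives, in every case,

$$\|H\hat g-h\|\le\epsilon\tau\|\hat g\|,\qquad \|p-\operatorname{avg}u_i\|\le\epsilon\operatorname{avg}\|u_i\|. \tag{4}$$

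All our step-size bounds are values of one function,

$$A(a,b)=\frac{2\,[(1-\rho)\theta-ab\tau]}{L(1+\epsilon)^2a^2}.$$

**Lemma 1.** *Let Assumptions 1, 2 and 4 hold, and let $a>0$, $b\ge0$. Suppose that $\operatorname{avg}\|u_i\|\le aS$ and that some vector $q$ satisfies*

$$\langle q,h\rangle\le-\theta S^2,\qquad \|q\|\,\|Hg-h\|+\|p-q\|\,\|Hg\|\le ab\tau S^2. \tag{5}$$

*If $0<\alpha\le A(a,b)$, then $\|g_+\|^2\le\|g\|^2-2\rho\alpha\theta S^2$.*

*Proof.* By (4), $\|p\|\le(1+\epsilon)aS$. By (5) and Cauchy–Schwarz,

$$\langle p,Hg\rangle=\langle q,h\rangle+\langle q,Hg-h\rangle+\langle p-q,Hg\rangle\le(ab\tau-\theta)S^2 .$$

For $s\in[0,\alpha]$ put $x=w+sp$. The derivative of $\|\nabla f(x)\|^2-Ls^2\|p\|^2$ with respect to $s$ is $2\langle p,\nabla^2f(x)\nabla f(x)\rangle-2Ls\|p\|^2$. By Assumption 2 this is at most $2\langle p,Hg\rangle$. The mean value theorem gives

$$\|g_+\|^2-\|g\|^2\le\alpha\big[2(ab\tau-\theta)+\alpha L(1+\epsilon)^2a^2\big]S^2\le-2\rho\alpha\theta S^2.\qquad\blacksquare$$

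## III. One Round Compression

In this section $\hat g=g$ and $S=\|g\|>0$. The constants for the three cases are:

| Case | $a$ | $b$ |
|---|---|---|
| 1 | $\gamma$ | $\epsilon(1+\epsilon)$ |
| 2 | $1/\phi$ | $\epsilon(1+\epsilon)$ |
| 3 | $\frac1\phi\operatorname{avg}\sqrt{1+\theta^2/\eta_i^2}$ | $2\epsilon$ |

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, together with Assumption 3 in Case 1 and Assumption 5 in Case 3. If $0<\alpha\le A(a,b)$, then Algorithm 1 with one round compression satisfies*

$$\|g_+\|^2\le(1-2\rho\alpha\theta)\|g\|^2. \tag{6}$$

*Proof.* We check the hypotheses of Lemma 1. We have $\|Hg\|\le\tau S$ and, by (4), $\|Hg-h\|\le\epsilon\tau S$.

*Cases 1 and 2:* Assumption 3 in Case 1, and (3) in Case 2, give $\operatorname{avg}\|u_i\|\le aS$. Take $q=p$. The first part of (5) is the test that $p$ passed. The second holds because $\|p\|\le(1+\epsilon)aS$.

*Case 3:* Put $v_i=B_i^Th$, which is nonzero by Assumption 5, and $z_i=\tilde g+\lambda_iv_i$. Then $u_i=-B_iz_i$, and the definition of $\lambda_i$ says exactly that

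$$\langle z_i,v_i\rangle=\theta S^2 .$$

This gives $\langle u_i,h\rangle=-\theta S^2$. It also shows that the component of $z_i$ along $v_i$ has length $\theta S^2/\|v_i\|\le\theta S/\eta_i$. The component of $z_i$ orthogonal to $v_i$ equals that of $\tilde g$, so it has length at most $S$. By the Pythagorean theorem and (3),

$$\|u_i\|\le\frac{S}{\phi}\sqrt{1+\theta^2/\eta_i^2},$$

and hence $\operatorname{avg}\|u_i\|\le aS$. Take $q=\operatorname{avg}u_i$. Then $\langle q,h\rangle=-\theta S^2$ and $\|q\|\le aS$, while $\|p-q\|\le\epsilon aS$ by (4). So (5) holds with $b=2\epsilon$. $\blacksquare$

**Remark 1.** Theorems 1–3 of [1] assert (6) under the following upper bounds on $\alpha$, rewritten in our notation.

- Case 1: $\frac12A(\gamma,\epsilon(1+\epsilon))$, which is half of ours.
- Case 2: $A(1/\phi,\epsilon(1+\epsilon))$, which equals ours.
- Case 3: $A(c,2\epsilon)$ with $c=\frac1\phi\operatorname{avg}(2+\theta/\eta_i)$. Since $c>a$, this bound is smaller than ours whenever it is positive.

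All three theorems therefore follow. Theorem 3 of [1] uses Assumptions 2 and 4 through the constants $L$ and $\tau$ in its step size. It lists our Assumption 5 as a hypothesis, along with a lemma that proposes particular values of $\eta_i$. We allow any values for which the assumption holds, so that lemma is not needed.

**Remark 2.** DINGO replaces a negative $\lambda_i$ by zero. In that variant $z_i=\tilde g$ and $\langle z_i,v_i\rangle\ge\theta S^2$ for such a worker. The bounds on $\|u_i\|$ and $\langle u_i,h\rangle$ remain valid as inequalities, so Theorem 1 covers this variant too.

## IV. Two Round Compression

Compressing the gradients adds one term to the error $Hg-h$. Let $\delta>0$. Keep $a=\gamma$ in Case 1 and $a=1/\phi$ in Case 2, and set

$$b=\epsilon(1+\epsilon)\,r,\qquad r=\frac{2-\epsilon}{1-\epsilon}=\frac{2-\sqrt{1-\delta}}{1-\sqrt{1-\delta}} .$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, together with Assumption 3 in Case 1. If $0<\alpha\le A(a,b)$, then in Cases 1 and 2 Algorithm 1 with two round compression satisfies*

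$$\|g_+\|^2\le\Big(1-2\rho\alpha\theta\big(1-\sqrt{1-\delta}\big)^2\Big)\|g\|^2. \tag{7}$$

*Proof.* By Cauchy–Schwarz, $\|\hat g\|\le\operatorname{avg}\|Q(g_i)\|\le S$. Hence $\operatorname{avg}\|u_i\|\le aS$ and $\|p\|\le(1+\epsilon)aS$ as before. By (2), $(1-\epsilon)\|g_i\|\le\|Q(g_i)\|$, so $\operatorname{avg}\|g_i\|\le S/(1-\epsilon)$. It follows that

$$\|g\|\le\frac{S}{1-\epsilon},\qquad \|g-\hat g\|\le\frac{\epsilon S}{1-\epsilon}.$$

By (4), $\|Hg-h\|\le\tau\|g-\hat g\|+\epsilon\tau\|\hat g\|\le\epsilon r\tau S$. Thus (5) holds with $q=p$. Apply Lemma 1 and use $S\ge(1-\epsilon)\|g\|$. $\blacksquare$

In Case 3 the algorithm returns to exact gradients. The proof of Theorem 1 for that case does not depend on which tests failed, so (6) applies.

**Remark 3.** Inequality (7) is the conclusion of Theorems 4 and 5 of [1]. The step-size condition printed there is

$$\alpha\le\frac1\alpha\,A\big(a,\epsilon(1+\epsilon)r'\big),\qquad r'=\frac{1-\sqrt{2-\delta}}{1-\sqrt{1-\delta}}. \tag{8}$$

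It differs from ours in two places. There is an extra factor $1/\alpha$, and the digits 1 and 2 are interchanged in the numerator of $r$. Both appear to be misprints. Section V shows that each one, on its own, invalidates the result.

**Remark 4.** If the assumptions hold with the same constants at every iteration, and one step size is admissible throughout, then iterating (6) and (7) gives exponential decay of the gradient norm for $\rho>0$. A positive step size is admissible only when $ab\tau<(1-\rho)\theta$. Theorems 1–3 of [1] carry a restriction at least as strong.

## V. Examples

The examples below are not used in the proofs. They show the limits of the statements.

**Example 1** (the Case 1 bound of Theorem 1 is sharp). Let $m=d=1$, $f(w)=w^2/2$, $Q(x)=(1+\epsilon)x$ and $\theta=(1+\epsilon)^2$. Then $L=\gamma=\tau=1$. With one round compression, Case 1 occurs and $g_+=(1-\alpha(1+\epsilon))g$. For $\alpha>0$ and $g\ne0$, inequality (6) holds if and only if

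$$\alpha\le\frac{2}{1+\epsilon}-2\rho=A\big(1,\epsilon(1+\epsilon)\big).$$

When $\epsilon=0$, the two settings coincide and the value of $r$ is irrelevant. For $\rho=7/8$, contraction at the stated rate requires $\alpha\le1/4$, whereas (8) allows $\alpha=1/2$. So the factor $1/\alpha$ cannot be kept.

**Example 2** (the constant $r'$ cannot be kept). Let $m=3$ and $d=2$, and let $Q$ be the top-1 operator, so that $\delta=1/2$. Take $\theta=1/100$, $\phi=1$, $w=0$ and

$$f_i(x)=\frac{k_i}{2}\|x\|^2+\langle y_i,x\rangle,\qquad y_1=(3,0),\quad y_2=(-2,3),\quad y_3=(-2,-3),$$

where the $k_i$ are nonzero and $\operatorname{avg}k_i=1$. Then $H=I$, and Assumptions 1–4 hold with $L=1$. With two round compression,

$$g=(-\tfrac13,0),\qquad \hat g=h=(1,0),\qquad \theta S^2=\tfrac{9}{100}.$$

- For $(k_1,k_2,k_3)=(1,1,1)$, Case 1 accepts $p=(-1,0)$.
- For $(k_1,k_2,k_3)=(2,2,-1)$, Case 1 fails because $\operatorname{avg}(1/k_i)=0$. Since $\operatorname{avg}\frac{k_i}{k_i^2+1}=\frac1{10}$, Case 2 accepts $p=(-\frac1{10},0)$.

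In both instances $g_+=g+\alpha p$, so $\|g_+\|>\|g\|$ for every $\alpha>0$. However, $r'<0$, so (8) admits all sufficiently small $\alpha>0$, with or without the factor $1/\alpha$. Theorems 4 and 5 of [1] are therefore both false as printed.

## VI. Conclusion and Future Work

The contraction guarantees for compressed DINGO follow from one descent estimate, together with an orthogonal decomposition in Case 3. The argument enlarges two of the step-size ranges of [1] and repairs the two round condition. The one round bound in Case 1 is sharp. We have not determined the best possible step sizes in the remaining cases.
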